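\documentclass[12pt,draftclsnofoot,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Cwc}{\mc C_{\mathrm{wc}}}
\newcommand{\Rcf}{\mc R_{\mathrm{CF}}}
\newcommand{\Sind}{\Sigma^{\mathrm{ind}}}
\allowdisplaybreaks

\begin{document}
\title{The Worst-Case Capacity Region of Cloud Radio Access Networks with Oblivious Relays and Gaussian Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case capacity region of the multi-antenna uplink cloud radio access network with oblivious relays and Gaussian codebooks, for any number of users and relays and for individual fronthaul capacities. The worst case is taken over all memoryless noises that are uncorrelated with the inputs and meet a covariance constraint at each relay. The noise may be non-Gaussian and arbitrarily dependent across relays, and the code may depend on its law. Compress-and-forward with Gaussian quantizers achieves the region. For each weighted sum of user rates and fronthaul rates, there is a least favorable noise that is Gaussian and in general correlated across relays. The relay outputs are then not conditionally independent, and the converse rests on a new extremal inequality that holds for Gaussian noise of any covariance. We also show that, in the worst case, relay cooperation gains nothing under a total fronthaul budget, and that periodic time-sharing gains nothing if the noise can follow the schedule. For a single-antenna user and single-antenna relays, the worst-case capacity has a closed form. Finally, the assumption of Gaussian codebooks is needed: with unrestricted inputs, Gaussian noise is not the worst noise for a single oblivious relay at high signal-to-noise ratio.
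\end{abstract}

\section{Introduction}

In the uplink of a cloud radio access network (CRAN), radio units act as relays between the users and a central processor (CP), which they reach over fronthaul links of finite capacity. The relays are called \emph{oblivious} if they do not know the users' codebooks. Sanderovich \emph{et al.}~\cite{SSSK} modeled this by drawing the codebooks at random and revealing them only to the CP.

Estella Aguerri, Zaidi, Caire and Shamai~\cite{EZCS} found the capacity region of this model when the relay outputs are independent given the inputs. They showed that compress-and-forward with joint decompression and decoding (CF-JD) is then optimal. Building on~\cite{ZXYC}, they evaluated the region for Gaussian codebooks and independent Gaussian noises. For dependent outputs they gave inner and outer bounds that differ. The difficulty is that algebraic codes can exploit the dependence, as in the K\"orner--Marton problem~\cite{KM} and its Gaussian analogue~\cite{KP}; see~\cite{GDY} for recent schemes of this kind for relays with correlated noises. Dependent noise is common in a CRAN, since several relays hear the same external interferers.

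The conclusion of~\cite{EZCS} asks for the worst-case noise when the inputs are given, for instance Gaussian, and the relays are rate-limited. For a \emph{fixed} noise covariance, Gaussian noise is known to be worst in point-to-point channels~\cite{DC,HH} and in networks without an obliviousness constraint~\cite{SA,ASAW}. These results do not identify the worst dependence among the relays, nor the rates that remain achievable under it. One cannot simply minimize the capacity over covariances, because the capacity with correlated Gaussian noise is unknown in general, even for two single-antenna relays.

In this work we solve the problem for Gaussian codebooks, with a covariance constraint at each relay and with the noise law known to the code designer. We show that the inner and outer bounds meet at the least favorable noise. Thus the worst-case capacity region is exactly the worst-case region of CF-JD with Gaussian quantizers (Theorem~\ref{th:main}), although the worst noise is in general correlated.

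The proof has two parts. First, we let each relay also see the outputs of the relays that precede it in a suitable order, and prove that Gaussian descriptions are optimal in the resulting bound, for every Gaussian noise (Theorem~\ref{th:outer}). Second, we show that for a least favorable covariance, the optimal descriptions make no use of the extra observations. The second step follows the pattern of Sato's bound~\cite{Sato} and of the least favorable noise of the Gaussian broadcast channel~\cite{YC}. Here the cooperating nodes compress rather than decode, and the cooperation is ordered, as in sequential coding~\cite{VB}, which lets us treat individual fronthaul constraints and the whole rate region.

The closest converses for dependent observations come from Gaussian multiterminal source coding. They include the two-encoder problem~\cite{WTV}, scalar Gauss--Markov trees~\cite{TVW}, and the bounds of~\cite{WCW,WC}, from which we borrow a comparison of minimum mean squared error (MMSE) matrices. We integrate MMSE as in~\cite{VG}, along a path suggested by the rotation argument of~\cite{GN}.

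\subsection*{Outline and Notation}

Section~\ref{sec:model} defines the model. Section~\ref{sec:main} gives the worst-case capacity region, the outer bound, and their consequences. Section~\ref{sec:role} examines time-sharing and non-Gaussian inputs. The main proofs are in the appendices.

Logarithms are natural, and $|A|$ is the determinant of $A$. We write $\mc L=[1\!:\!L]$, $\mc K=[1\!:\!K]$, $R_{\mc T}=\sum_{l\in\mc T}R_l$ and $C_{\mc S}=\sum_{k\in\mc S}C_k$. For random variables, $X_{\mc T}=(X_l)_{l\in\mc T}$. Gaussian vectors are circularly symmetric.

\section{System Model}\label{sec:model}

There are $L$ users and $K$ relays. Relay $k$ has $M_k$ antennas and a fronthaul link of capacity $C_k>0$. Stacking the relay outputs $Y_k\in\mathbb C^{M_k}$ gives
\begin{equation}
Y=\sum_{l\in\mc L}H_lX_l+N\in\mathbb C^{M},\qquad M=\sum_kM_k .
\end{equation}

\subsection{Formal Definitions}

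\begin{enumerate}
\item \emph{Codebooks:} User $l$ has a random codebook $F_l$ of $\lceil e^{nR_l}\rceil$ codewords, with i.i.d.\ $\mc{CN}(0,K_l)$ symbols. It sends the codeword indexed by a uniform message $m_l$. All codebooks and messages are independent.
\item \emph{Relaying functions:} Relay $k$ sends $J_k=\phi_k(Y_k^n)$, which takes at most $e^{nC_k}$ values. The map $\phi_k$ is arbitrary but does not depend on the codebooks.
\item \emph{Decoding function:} The CP estimates the messages from $(J_{\mc K},F_{\mc L})$.
\item \emph{Noise:} In each channel use, $N$ is drawn afresh from a law $\nu$, which may depend on the current inputs.
\end{enumerate}
The capacity region $\mc C(\nu)$ is the closure of the set of rate tuples $R$ achievable with vanishing error probability, averaged over messages and codebooks. We write $\mc C(\Sigma)$ when $N\sim\mc{CN}(0,\Sigma)$ is independent of the inputs.

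To allow for partial knowledge of the dependence, we partition the relays into \emph{sites}. Our main interest is in a single site. A matrix is \emph{site-diagonal} if its $(j,k)$ block is zero whenever relays $j$ and $k$ are at different sites.

\begin{definition}
Fix $\Sigma_1,\dots,\Sigma_K\succ0$. A noise law is \emph{admissible} if, under the Gaussian inputs, $\E[NX_l^H]=0$ for all $l$, $\E[N_kN_k^H]\preceq\Sigma_k$ for all $k$, and $\E[NN^H]$ is site-diagonal. The \emph{worst-case capacity region} is
\[
\Cwc=\bigcap_{\nu\ \mathrm{admissible}}\mc C(\nu).
\]
\end{definition}

With a single site, no constraint is placed on the dependence among the relays. Let $\mathbb S$ be the set of site-diagonal $\Sigma\succeq0$ with diagonal blocks $\Sigma_1,\dots,\Sigma_K$. It is compact and convex, and contains $\Sind=\mathrm{diag}(\Sigma_1,\dots,\Sigma_K)$.

\subsection{A Useful Implication}

\begin{lemma}\label{lem:cut}
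For codes with vanishing error probability, and all $\mc T\subseteq\mc L$ and $\mc S\subseteq\mc K$,
\begin{equation}\label{eq:cut}
n(R_{\mc T}-C_{\mc S})\le H(J_{\mc S^c}|X^n_{\mc T^c})-H(J_{\mc K}|X^n_{\mc L})+o(n),
\end{equation}
where the inputs $X_l^n$ are independent and i.i.d.\ Gaussian. This holds even if each $J_k$ is a function of all of $Y^n$.
\end{lemma}
\begin{proof}
As in~\cite{EZCS}, Fano's inequality gives
\[
nR_{\mc T}-o(n)\le I(m_{\mc T},F_{\mc T};J_{\mc K}|m_{\mc T^c},F_{\mc T^c})=H(J_{\mc K}|X^n_{\mc T^c})-H(J_{\mc K}|X^n_{\mc L}).
\]
Now use $H(J_{\mc S})\le nC_{\mc S}$.
\end{proof}

\section{Worst-Case Noise under Gaussian Signaling}\label{sec:main}

\subsection{The Worst-Case Capacity Region}

A \emph{quantizer} is a matrix $P=\mathrm{diag}(P_1,\dots,P_K)\succeq0$. It represents the test channels $U_k=P_k^{1/2}Y_k+Z_k$ with independent standard Gaussian $Z_k$. Let $P_{\mc A}$ be $P$ with the blocks outside $\mc A$ set to zero, and define
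\begin{equation}\label{eq:f}
\Gamma_{\mc T}=\Sigma+\sum_{l\in\mc T}H_lK_lH_l^H,\qquad
f_{\mc T,\mc S}(\Sigma,P)=\log\frac{|I+\Gamma_{\mc T}P_{\mc S^c}|}{|I+\Sigma P|}.
\end{equation}
The Gaussian CF-JD region $\Rcf(\Sigma)$ is the closure of the set of $R\ge0$ such that, for some random quantizer $P$ taking finitely many values,
\begin{equation}\label{eq:CF}
R_{\mc T}\le C_{\mc S}+\E f_{\mc T,\mc S}(\Sigma,P)\qquad\text{for all }\mc T\subseteq\mc L,\ \mc S\subseteq\mc K .
\end{equation}

By \emph{weights} we mean $\mu\in(0,\infty)^L$ and $\lambda\in(0,\infty)^K$. Given weights, number the relays so that $\lambda_1\le\dots\le\lambda_K$, and fix $w$ larger than every weight. Put $\mc T_t=\{l:\mu_l>t\}$ and $\mc S_t=\{k:\lambda_k>t\}$, so that $\mc S_t^c=[1\!:\!k(t)]$ for some $k(t)\ge0$. Define
\begin{equation}\label{eq:F}
F(\Sigma,P)=\int_0^wf_{\mc T_t,\mc S_t}(\Sigma,P)\,dt,\qquad
\Phi(\mu,\lambda)=\inf_{\Sigma\in\mathbb S}\ \sup_PF(\Sigma,P).
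\end{equation}
The integral is a finite sum. It does not depend on $w$, since $f_{\emptyset,\emptyset}=0$.

\begin{theorem}\label{th:main}
For the model of Section~\ref{sec:model},
\begin{equation}\label{eq:main}
\Cwc=\bigcap_{\Sigma\in\mathbb S}\Rcf(\Sigma)
=\big\{R\ge0:\ \mu\cdot R-\lambda\cdot C\le\Phi(\mu,\lambda)\ \text{for all weights}\big\}.
\end{equation}
Moreover, for all weights there are a covariance $\Sigma^*\in\mathbb S$ and a quantizer $P^*$ with
\begin{equation}\label{eq:saddle}
F(\Sigma^*,P)\le F(\Sigma^*,P^*)=\Phi(\mu,\lambda)\le F(\Sigma,P^*)\qquad\text{for all }P\text{ and }\Sigma\in\mathbb S,
\end{equation}
and they have the following operational meaning.
\begin{enumerate}
\item Under Gaussian noise of covariance $\Sigma^*$, every achievable pair $(R,C)$ has $\mu\cdot R-\lambda\cdot C\le\Phi(\mu,\lambda)$.
\item Under every admissible noise, CF-JD with the quantizer $P^*$ achieves, in the closure sense, a pair $(R,C)$ with $\mu\cdot R-\lambda\cdot C\ge\Phi(\mu,\lambda)$.
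\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:saddle} and~\ref{app:main}.
\end{proof}

\begin{remark}
If each site has one relay, then $\mathbb S=\{\Sind\}$. The theorem then recovers the region of~\cite[Theorem 5 and Proposition 3]{EZCS} for fixed Gaussian inputs, with $B_k=P_k(I+\Sigma_kP_k)^{-1}$ in the notation used there.
\end{remark}

\begin{remark}
Any memoryless channel with finite output power can be written as its best linear approximation plus a noise uncorrelated with the inputs. With a single site, \eqref{eq:main} is therefore the best guarantee that can be derived from the moments $\E[Y_kX_l^H]$ and $\E[Y_kY_k^H]$ of the individual relays, provided the residual covariances are nonsingular.
\end{remark}

\subsection{An Outer Bound for Gaussian Noise of Any Covariance}

\begin{definition}
A \emph{chain} is a sequence $\Pi$ of site-diagonal $M\times M$ matrices
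\[
0=\Pi_0\preceq\Pi_1\preceq\dots\preceq\Pi_K
\]
in which $\Pi_k$ is zero outside the rows and columns of relays $1,\dots,k$. Its increments are $\Delta_k=\Pi_k-\Pi_{k-1}$.
\end{definition}

A chain represents test channels $U_k=\Delta_k^{1/2}Y+Z_k$, which may involve the outputs of earlier relays. We identify a quantizer $P$ with the chain $\Pi_k=P_{[1:k]}$. Writing $\Gamma_t=\Gamma_{\mc T_t}$, we extend $F$ to chains by
\begin{equation}\label{eq:Fchain}
F(\Sigma,\Pi)=\int_0^w\log|I+\Gamma_t\Pi_{k(t)}|\,dt-w\log|I+\Sigma\Pi_K|,\qquad
G(\Sigma)=\sup_\Pi F(\Sigma,\Pi).
\end{equation}

\begin{theorem}\label{th:outer}
Let $N\sim\mc{CN}(0,\Sigma)$ be independent of the inputs, where $\Sigma\succeq0$ is site-diagonal, and fix weights. Let each $J_k$ be a finite-valued function of the outputs $Y_j^n$ of the relays $j\le k$ at the site of relay $k$. Then, for every $n$,
\begin{equation}\label{eq:extremal}
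\int_0^wH\big(J_{[1:k(t)]}\big|X^n_{\mc T_t^c}\big)\,dt-wH(J_{\mc K}|X^n_{\mc L})\le n\,G(\Sigma).
\end{equation}
In particular, every $R\in\mc C(\Sigma)$ satisfies $\mu\cdot R-\lambda\cdot C\le G(\Sigma)$. This remains true when the relays are given the extra observations above.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:outer}.
\end{proof}

\begin{remark}
The function $F(\Sigma,\cdot)$ need not be concave. Nevertheless, for $\Sigma\succ0$ each of its stationary points is a global maximum (Lemma~\ref{lem:station}). The function $G$ is convex, and the proof of Theorem~\ref{th:main} shows that $\Phi=\min_{\mathbb S}G$. Finding a least favorable noise is thus a convex problem.
\end{remark}

\subsection{Relay Cooperation and Degraded Networks}

The two corollaries below are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:pool}
Suppose there is a single site, and a total fronthaul budget $\bar C>0$ can be split among the relays once the noise law is known. The worst-case capacity region is then the set of $R\ge0$ with
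\[
\mu\cdot R-\beta\bar C\le\Phi(\mu,\beta\mathbf 1)\qquad\text{for all }\mu\in(0,\infty)^L,\ \beta>0 .
\]
Over the same class of noises, it equals the worst-case region of a single relay that observes all of $Y$ and has fronthaul capacity $\bar C$.
\end{corollary}

In general $\Sigma^*$ depends on the weights. In the following case one noise is least favorable for the entire region, and we obtain the capacity region of a fixed channel with dependent outputs.

\begin{corollary}\label{cor:deg}
Suppose there is a single site and a covariance $\Sigma^\circ\in\mathbb S$ under which $X_{\mc L}\to Y_{\pi(1)}\to\dots\to Y_{\pi(K)}$ is a Markov chain for some ordering $\pi$. Then
$\Cwc=\mc C(\Sigma^\circ)=\Rcf(\Sigma^\circ)$.
\end{corollary}

\begin{example}
Take one single-antenna user and $K$ single-antenna relays at one site, with signal-to-noise ratios $s_1\ge\dots\ge s_K>0$. The worst-case capacity is
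\begin{equation}\label{eq:closed}
-\log\Big(1-\sum_{k=1}^K\frac{s_k}{1+s_k}\,\big(1-e^{-C_k}\big)\,e^{-(C_1+\dots+C_{k-1})}\Big).
\end{equation}
Indeed, by Corollary~\ref{cor:deg} we may take $Y_0=X$ of unit variance, and let $Y_k$ be $Y_{k-1}$ plus independent Gaussian noise, with variance $\E|Y_k|^2=v_k=1+1/s_k$ and $v_0=1$. Put $a_k=\frac1nI(Y_{k-1}^n;J_{[k:K]})$ and $a_{K+1}=0$. Since $\frac1nI(Y_k^n;J_{[k:K]})\le C_k+a_{k+1}$, the conditional entropy power inequality gives
\[
1-e^{-a_k}\le\frac{v_{k-1}}{v_k}\big(1-e^{-C_k-a_{k+1}}\big).
\]
Gaussian Wyner--Ziv compression in the order $K,\dots,1$ attains equality (compare~\cite{TVW}). Unrolling the recursion for $a_1$ gives~\eqref{eq:closed}.

For $K=2$, $s_k=1$ and $C_k=\log2$, the value is $\log1.6$. With independent noises it is $\log\frac{7-\sqrt{13}}2\approx\log1.697$, by~\cite[Example 1]{EZCS}. So independent noise is not least favorable.
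\end{example}

\begin{example}
Consider the circular Wyner model of~\cite{EZCS}, with one site and $\Sigma_k=1$. The received signal covariance is circulant. Suppose its eigenvalues $s_j$ are positive, with average $\bar s$. Take $\mu_l=1$ and $\lambda_k=\beta<\bar s/(1+\bar s)$. Define $n_j>0$ by
\begin{equation}\label{eq:wyner}
\Big(1+\frac{n_j}{q}\Big)\Big(1+\frac{n_j}{s_j}\Big)=\frac1\beta,
\end{equation}
where $q>0$ is chosen so that the $n_j$ average to one. This is possible because $n_j$ increases from $0$ to $s_j(1/\beta-1)$ with $q$. Let $\Sigma^*$ be the circulant matrix with corresponding eigenvalues $n_j$. Here
\[
F(\Sigma^*,\Pi)=(1-\beta)\log|I+\Gamma_{\mc L}\Pi_K|-\log|I+\Sigma^*\Pi_K|,
\]
and \eqref{eq:wyner} says that its gradient vanishes at $\Pi_K=I/q$. By Lemmas~\ref{lem:station} and~\ref{lem:grad}, $(\Sigma^*,I/q)$ is a saddle point. The worst noise spectrum thus depends on the price $\beta$ of fronthaul. It becomes proportional to the signal spectrum as $\beta\uparrow\bar s/(1+\bar s)$.
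\end{example}

\section{On the Roles of Time-Sharing and Gaussian Signaling}\label{sec:role}

\subsection{Time-Sharing and Symbol Extensions}

For a fixed noise, time-sharing among Gaussian codebooks can increase capacity~\cite[Example 1]{EZCS}. We show that this gain disappears if the noise can follow the schedule.

Group $m$ channel uses into one symbol. Let user $l$ draw its symbols i.i.d.\ from $\mc{CN}(0,\tilde K_l)$, where the $m$ diagonal blocks of $\tilde K_l$ have average at most $K_l$. This includes periodic time-sharing and inputs correlated in time. Admissible noise is now memoryless over symbols, and the constraint $\Sigma_k$ applies to the average of $\E[N_kN_k^H]$ over the $m$ uses. The other two admissibility conditions apply to whole symbols. Rates are counted per channel use.

\begin{theorem}\label{th:ts}
For every $m$ and all such $\tilde K_l$, the worst-case capacity region of the extended model is contained in $\Cwc$. It equals $\Cwc$ when $\tilde K_l=I_m\otimes K_l$ for all $l$.
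\end{theorem}
\begin{proof}
See Appendix~\ref{app:ts}.
\end{proof}

\subsection{Non-Gaussian Inputs}

Without an obliviousness constraint, Gaussian noise is worst even when the inputs are optimized~\cite{SA}. This fails for oblivious relays.

\begin{theorem}\label{th:nonG}
Consider one user and one oblivious relay with the scalar channel $Y=X+N$ and fronthaul capacity $C>0$. Allow any input distribution and time-sharing, subject to $\E|X|^2\le\rho$. There is $c=c(C)>0$ such that, for all large $\rho$:
\begin{enumerate}
\item the capacity is at least $C-e^{-c\rho}$ if $N\sim\mc{CN}(0,1)$;
\item the capacity is at most $C-\rho^{-3}$ for some i.i.d.\ noise that is independent of the input and has $\E|N|^2\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nonG}.
\end{proof}

\section{Concluding Remarks}

With Gaussian codebooks, structured relay codes may help for particular noise correlations. They cannot enlarge the region that is guaranteed by the per-relay covariances, which CF-JD attains exactly.

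Three questions are not settled here. For a given correlated Gaussian noise, Theorem~\ref{th:outer} is in general only an outer bound. We let the code depend on the noise law, so $\Cwc$ is only an outer bound on what one code can achieve for all admissible noises at once. Finally, Theorem~\ref{th:nonG} shows that the worst noise for unrestricted inputs can be non-Gaussian, but does not identify it.

\appendices

\section{Properties of $F$}\label{app:F}

In this appendix $\Sigma$ is site-diagonal, and $F$ is given by~\eqref{eq:Fchain} with $\Gamma_t=\Sigma+S_t$. Here $S_t\succeq0$ may be any piecewise constant family that does not depend on $\Sigma$. The chains form a closed convex set.

\begin{lemma}\label{lem:convex}
For $S\succeq0$ and $0\preceq\Pi'\preceq\Pi''$, the function
\[
\Sigma\mapsto\log|I+(\Sigma+S)\Pi'|-\log|I+\Sigma\Pi''|
\]
is convex and nonincreasing on $\Sigma\succeq0$. Hence so are $f_{\mc T,\mc S}$, $F$ and $G$. If $\Gamma_t\preceq c\Sigma$ for all $t$, with $c\ge1$, then
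\begin{equation}\label{eq:coercive}
F(\Sigma,\Pi)\le wM\log c-\lambda_1\log|I+\Sigma\Pi_K|.
\end{equation}
In particular, the supremum $G(\Sigma)$ is attained when $\Sigma\succ0$.
\end{lemma}
\begin{proof}
Write $\Pi'=A^HA$ and $\Pi''-\Pi'=B^HB$. Let $\xi,Z,Z'$ be standard Gaussian and $N\sim\mc{CN}(0,\Sigma)$, all independent. The function equals
\[
-\log\big|\Cov\big(\xi\,\big|\,A(S^{1/2}\xi+N)+Z\big)\big|-\log\big|\Cov(BN+Z'\,|\,AN+Z)\big|.
\]
Each conditional covariance is the minimum, over linear estimators, of error matrices that are affine and nondecreasing in $\Sigma$. It is therefore matrix-concave and nondecreasing, which proves the first claim. For~\eqref{eq:coercive}, note that $\Pi_{k(t)}=0$ for $t<\lambda_1$. For the other $t$, use $\log|I+\Gamma_t\Pi_k|\le M\log c+\log|I+\Sigma\Pi_K|$.
\end{proof}

For $\Sigma\succ0$, the derivative of $F(\Sigma,\cdot)$ at $\Pi$ in a direction $\delta=(\delta_k)$ is
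\begin{equation}\label{eq:dF}
dF_\Pi(\delta)=\int_0^w\tr\big[(\Gamma_t^{-1}+\Pi_{k(t)})^{-1}\delta_{k(t)}\big]dt-w\tr\big[(\Sigma^{-1}+\Pi_K)^{-1}\delta_K\big].
\end{equation}
A chain $\Pi^*$ is \emph{stationary} if $dF_{\Pi^*}(\Pi-\Pi^*)\le0$ for all chains $\Pi$. Every maximizer is stationary. The next lemma says that the inequality persists when the derivative is evaluated at $\Pi$ instead.

\begin{lemma}\label{lem:station}
Let $\Sigma\succ0$ and let $\Pi^*$ be stationary. Then
\begin{equation}\label{eq:minty}
dF_\Pi(\Pi-\Pi^*)\le0\qquad\text{for every chain }\Pi .
\end{equation}
Consequently, stationary chains are global maximizers, and the maximizers form a convex set.
\end{lemma}
\begin{proof}
Put $\delta=\Pi-\Pi^*$, $E_k=(\Sigma^{-1}+\Pi_k)^{-1}$ and $E_k^*=(\Sigma^{-1}+\Pi^*_k)^{-1}$. For $\theta\in[0,1]$ define
\[
\Pi_k(\theta)=\big((1-\theta)E_k^*+\theta E_k\big)^{-1}-\Sigma^{-1}.
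\]
This is a chain. Positivity, monotonicity in $k$ and site-diagonality are clear. The support condition on $\Pi_k$ says that $E_k\Sigma^{-1}v=v$ for all $v$ supported on the relays $j>k$, which is affine in $E_k$. The derivative at $\theta=0$ is $\eta_k=\delta_k-\delta_kE_k\delta_k$, so stationarity gives $dF_{\Pi^*}(\eta)\le0$.

For $\Gamma\succeq\Sigma$, let $D=(\Gamma^{-1}+\Pi_k)^{-1}$ and $D^*=(\Gamma^{-1}+\Pi_k^*)^{-1}$. Then $D=D^*-D^*\delta_kD$ and $D\succeq E_k$. Hence
\[
\tr[D\delta_k]=\tr[D^*(\delta_k-\delta_kD\delta_k)]\le\tr[D^*\eta_k],
\]
with equality when $\Gamma=\Sigma$. The only negative term in~\eqref{eq:dF} has $\Gamma=\Sigma$. Therefore $dF_\Pi(\delta)\le dF_{\Pi^*}(\eta)\le0$.

Applying~\eqref{eq:minty} at each point of the segment from $\Pi^*$ to $\Pi$ shows that $F$ is nonincreasing along it. Both consequences follow.
\end{proof}

\begin{lemma}\label{lem:grad}
Let $\Sigma\succeq0$ and let $\Pi$ maximize $F(\Sigma,\cdot)$ over chains. For every site-diagonal Hermitian $\Xi$,
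\begin{equation}\label{eq:grad}
\frac{d}{d\theta}F(\Sigma+\theta\Xi,\Pi)\Big|_{\theta=0}=-\tr\Big[\Xi\sum_k\lambda_k\Delta_k\Big].
\end{equation}
In particular, if $\Sigma\in\mathbb S$ and $\Pi$ is a quantizer, then $\Sigma$ minimizes $F(\cdot,\Pi)$ over $\mathbb S$.
\end{lemma}
\begin{proof}
Let $D_t=(I+\Gamma_t\Pi_{k(t)})^{-1}\Gamma_t$ and $D=(I+\Sigma\Pi_K)^{-1}\Sigma$. The gradient of $F$ with respect to $\Delta_k$ is $\Lambda_k=\int_{\lambda_k}^wD_t\,dt-wD$. The gradient with respect to $\Sigma$ is
\[
\int_0^w\big(\Pi_{k(t)}-\Pi_{k(t)}D_t\Pi_{k(t)}\big)dt-w(\Pi_K-\Pi_KD\Pi_K)
=-\sum_k\lambda_k\Delta_k-\sum_{j,k}\Delta_j\Lambda_{\max(j,k)}\Delta_k .
\]
For $j\le k$ and any real $\theta$, replacing $\Delta_k$ by $(I+\theta\Delta_j\Xi)\Delta_k(I+\theta\Xi\Delta_j)$ gives another chain. Optimality at $\theta=0$ yields
\[
\tr\big[\Xi(\Delta_j\Lambda_k\Delta_k+\Delta_k\Lambda_k\Delta_j)\big]=0 .
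\]
So the double sum does not contribute, which proves~\eqref{eq:grad}. For a quantizer, $\sum_k\lambda_k\Delta_k$ is block-diagonal, hence orthogonal to all differences of elements of $\mathbb S$. Convexity in $\Sigma$ gives the last claim.
\end{proof}

\section{Proof of Theorem~\ref{th:outer}}\label{app:outer}

The rate bound follows from~\eqref{eq:extremal} by integrating~\eqref{eq:cut} with $(\mc T,\mc S)=(\mc T_t,\mc S_t)$. We prove~\eqref{eq:extremal}, first for $\Sigma\succ0$.

\subsection{The Effective Precision of a Code}

For $0\prec\Gamma\preceq\Gamma_{\mc L}$, write $Y^n=W^n+\tilde N^n$ with independent i.i.d.\ sequences $W_i\sim\mc{CN}(0,\Gamma_{\mc L}-\Gamma)$ and $\tilde N_i\sim\mc{CN}(0,\Gamma)$. In this appendix $i$ indexes time. Define
\begin{align*}
\mathsf h_k(\Gamma)&=\tfrac1nH(J_{[1:k]}|W^n),\\
\mathsf M_k(\Gamma)&=\tfrac1n\textstyle\sum_{i}\E\,\Cov(Y_i|J_{[1:k]},W^n),\\
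\mathsf P_k(\Gamma)&=\mathsf M_k(\Gamma)^{-1}-\Gamma^{-1}.
\end{align*}
We have $\mathsf M_k\succ0$, because conditioning on a finite-valued variable leaves $Y_i$ with a density. The left side of~\eqref{eq:extremal}, divided by $n$, is
\begin{equation}\label{eq:Ldef}
\mathsf L=\int_0^w\mathsf h_{k(t)}(\Gamma_t)\,dt-w\,\mathsf h_K(\Sigma).
\end{equation}

\begin{lemma}\label{lem:prec}
The following hold.
\begin{enumerate}
\item If $\Gamma'\preceq\Gamma$, then $\mathsf P_k(\Gamma)\preceq\mathsf P_k(\Gamma')$.
\item If $\Gamma$ is site-diagonal, then $(\mathsf P_k(\Gamma))_k$ is a chain.
\item For $\Theta\succ0$ and $\Gamma(s)=(\Gamma^{-1}+s\Theta)^{-1}$,
\begin{equation}\label{eq:immse}
\mathsf h_k(\Gamma)=\int_0^\infty\tr\big[\Theta\big(\Gamma(s)-\mathsf M_k(\Gamma(s))\big)\big]ds .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that, besides $W^n$, we observe $V_i=\Theta^{1/2}Y_i+Z_i$ with fresh standard Gaussian $Z_i$ and $\Theta\succeq0$. Then $\E[Y^n|W^n,V^n]$ is a sufficient statistic for $Y^n$, and the error covariance is $(\Gamma^{-1}+\Theta)^{-1}$. So the extra observation amounts to replacing $\Gamma$ by this matrix.

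1) Take $\Theta=\Gamma'^{-1}-\Gamma^{-1}$. Correct the estimate $\E[Y_i|J_{[1:k]},W^n]$ linearly using $V_i$, with the best filter common to all $i$. This shows $\mathsf M_k(\Gamma')\preceq(\mathsf M_k(\Gamma)^{-1}+\Theta)^{-1}$, which is the claim.

2) The matrices $\mathsf M_k$ are nonincreasing in $k$, and $\mathsf M_0=\Gamma$. Given $W^n$, the outputs at different sites are independent. They remain so given $J_{[1:k]}$, since each $J_j$ involves a single site. Hence $\mathsf M_k$ is site-diagonal.

For the support condition, let $v$ be supported on the relays $j>k$. Then $v^H\Gamma^{-1}\tilde N_i$ is independent of $W^n$ and of the outputs of relays $1,\dots,k$. Hence $\hat N_i=\E[\tilde N_i|J_{[1:k]},W^n]$ satisfies $v^H\Gamma^{-1}\hat N_i=0$. Since $\mathsf M_k=\Gamma-\frac1n\sum_i\E[\hat N_i\hat N_i^H]$, we get $\mathsf M_k\Gamma^{-1}v=v$, that is, $\mathsf P_kv=0$.

3) Let $V^n$ be the observation with precision $s\Theta$. Then
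\[
n\big[\mathsf h_k(\Gamma)-\mathsf h_k(\Gamma(s))\big]=I(Y^n;V^n|W^n)-I(Y^n;V^n|W^n,J_{[1:k]}).
\]
By the I-MMSE relation~\cite{GSV}, the right side is $n$ times the integral in~\eqref{eq:immse} over $[0,s]$. As $s\to\infty$, $\mathsf h_k(\Gamma(s))\to0$, because $J_{[1:k]}$ is a finite-valued function of $Y^n$.
\end{proof}

\subsection{Comparison with the Optimal Gaussian Chain}

Let $\Pi^*$ attain $G(\Sigma)$. For a pair $(\Gamma,k)$, apply~\eqref{eq:immse} with $\Theta=\Gamma^{-1}+\Pi_k^*$, so that
\[
\Gamma(s)^{-1}=(1+s)\Gamma^{-1}+s\Pi_k^* .
\]
Subtract the elementary identity
\[
\log|I+\Gamma\Pi_k^*|=\int_0^\infty\Big(\tr[\Theta\Gamma(s)]-\frac M{1+s}\Big)ds .
\]
Since $\mathsf M_k(\Gamma(s))^{-1}=(1+s)\Gamma^{-1}+s\Pi_k^*+\mathsf P_k(\Gamma(s))$, the result is
\begin{equation}\label{eq:diff}
\mathsf h_k(\Gamma)-\log|I+\Gamma\Pi_k^*|=\int_0^\infty g_{\Gamma,k}\Big(\frac{s\Pi_k^*+\mathsf P_k(\Gamma(s))}{1+s}\Big)\frac{ds}{1+s},
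\end{equation}
where
\[
g_{\Gamma,k}(A)=M-\tr\big[(\Gamma^{-1}+\Pi_k^*)(\Gamma^{-1}+A)^{-1}\big]=\tr\big[(\Gamma^{-1}+A)^{-1}(A-\Pi_k^*)\big].
\]
The first expression shows that $g_{\Gamma,k}$ is nondecreasing in $A$.

We apply~\eqref{eq:diff} to each term of~\eqref{eq:Ldef}. The negative term corresponds to the pair $(\Sigma,K)$. Its path is $\Sigma(s)=((1+s)\Sigma^{-1}+s\Pi_K^*)^{-1}$, which is site-diagonal. By part 2 of Lemma~\ref{lem:prec},
\[
\Pi^s_k=\frac{s\Pi_k^*+\mathsf P_k(\Sigma(s))}{1+s},\qquad k=0,\dots,K,
\]
is a chain for every $s$.

The positive terms correspond to the pairs $(\Gamma_t,k(t))$. Since $\Gamma_t\succeq\Sigma$ and $\Pi^*_{k(t)}\preceq\Pi_K^*$, their paths satisfy $\Gamma_t(s)\succeq\Sigma(s)$. By part 1 of Lemma~\ref{lem:prec}, the argument of $g$ in each positive term is at most $\Pi^s_{k(t)}$. Therefore
\begin{align*}
\mathsf L-G(\Sigma)&\le\int_0^\infty\Big[\int_0^wg_{\Gamma_t,k(t)}(\Pi^s_{k(t)})\,dt-w\,g_{\Sigma,K}(\Pi_K^s)\Big]\frac{ds}{1+s}\\
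&=\int_0^\infty dF_{\Pi^s}(\Pi^s-\Pi^*)\,\frac{ds}{1+s}\ \le\ 0 .
\end{align*}
The equality is~\eqref{eq:dF}, and the last step is Lemma~\ref{lem:station}.

\subsection{Singular Covariances}

Let $\Sigma$ be singular and fix $n$. Each map defining $J_k$ can be approximated in probability by a map with the same range that is continuous almost everywhere under the law of its argument. By Fano's inequality, this changes the entropies in~\eqref{eq:extremal} arbitrarily little. So assume that the maps have this property.

Replace $N$ by $\sqrt{1-\theta}N+\sqrt\theta N'$, with an independent $N'\sim\mc{CN}(0,I)$. As $\theta\downarrow0$, the indices $J_k$ converge almost surely, and the entropies converge. By the nonsingular case and convexity, the left side of~\eqref{eq:extremal} for the perturbed noise is at most $n[(1-\theta)G(\Sigma)+\theta G(I)]$. Let $\theta\downarrow0$.\qed

\section{Existence of a Saddle Point}\label{app:saddle}

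We prove a slightly more general statement, which is also needed for Theorem~\ref{th:ts}. For each $k$, let $\mc V_k$ be a real linear space of Hermitian $M_k\times M_k$ matrices that contains $I$. Let $\mc V$ be the space of block-diagonal matrices with blocks in the $\mc V_k$. Let $\mc V^\perp$ be its orthogonal complement among the site-diagonal Hermitian matrices, and put
\[
\mathbb S_{\mc V}=\{\Sigma\succeq0:\ \Sigma-\Sind\in\mc V^\perp\}.
\]
This set is convex, and it is compact because the trace is fixed on it. It equals $\mathbb S$ when each $\mc V_k$ contains all Hermitian matrices.

\begin{lemma}\label{lem:saddle}
For all weights there are $\Sigma^*\in\mathbb S_{\mc V}$ and a quantizer $P^*\in\mc V$ such that
\begin{equation}\label{eq:saddle2}
F(\Sigma^*,\Pi)\le F(\Sigma^*,P^*)\le F(\Sigma,P^*)\qquad\text{for all chains }\Pi\text{ and all }\Sigma\in\mathbb S_{\mc V}.
\end{equation}
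\end{lemma}
\begin{proof}
For small $\epsilon>0$, define $F_\epsilon$ and $G_\epsilon$ by replacing $\Gamma_t$ with $\Gamma_t+\epsilon I$ and $\lambda_k$ with $\lambda_k^\epsilon=\lambda_k+k\epsilon<w$. Appendix~\ref{app:F} applies to $F_\epsilon$.

\emph{Step 1: a nonsingular minimizer.} A singular site-diagonal $\Sigma$ has a unit null vector $v$ supported on one site. The chain whose only nonzero increment is $\Delta_K=rvv^H$ gives $F_\epsilon\ge(w-\lambda_K^\epsilon)\log(1+r\epsilon)$. Letting $r\to\infty$ shows that $G_\epsilon(\Sigma)=\infty$. On the other hand, $G_\epsilon$ is lower semicontinuous and is finite at $\Sind$. So it has a minimizer $\Sigma_\epsilon\succ0$ on $\mathbb S_{\mc V}$.

\emph{Step 2: a maximizer with block-diagonal gradient.} The maximizers of $F_\epsilon(\Sigma_\epsilon,\cdot)$ form a compact convex set, by~\eqref{eq:coercive} and Lemma~\ref{lem:station}. Its image $\mc B$ under the linear map $\Pi\mapsto\sum_k\lambda_k^\epsilon\Delta_k$ is also compact and convex.

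By~\eqref{eq:coercive}, the maximizers stay in one compact set for all $\Sigma$ near $\Sigma_\epsilon$. Danskin's theorem~\cite{Danskin} then says that the directional derivative of $G_\epsilon$ is the largest of the directional derivatives of $F_\epsilon$ at the maximizers. By Lemma~\ref{lem:grad}, in a direction $\Xi\in\mc V^\perp$ it equals $\max_{B\in\mc B}(-\tr[\Xi B])$. This is nonnegative for every such $\Xi$, since $\Sigma_\epsilon\succ0$ is a minimizer.

If $\mc B$ did not meet $\mc V$, some $\Xi\in\mc V^\perp$ would have $\tr[\Xi B]>0$ on all of $\mc B$, a contradiction. So some maximizer $\Pi^\epsilon$ satisfies
\begin{equation}\label{eq:inV}
\sum_k\lambda_k^\epsilon\Delta_k\in\mc V .
\end{equation}

\emph{Step 3: this maximizer is a quantizer.} We show by downward induction that $\Delta_k$ is supported on the $(k,k)$ block. Suppose this holds for the indices above $k$. Then only $\Delta_k$ contributes to the $k$th block row of~\eqref{eq:inV}, so its blocks $(k,j)$ vanish for $j\ne k$. Thus $\Delta_k=\Delta'+\Delta''$, where $\Delta''\succeq0$ is supported on block $(k,k)$ and $\Delta'\succeq0$ is supported on relays $1,\dots,k-1$.

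If $\Delta'\neq0$, move it from $\Delta_k$ to $\Delta_{k-1}$. This increases $\Pi_{k-1}$ and leaves the other $\Pi_j$ unchanged. It strictly increases $F_\epsilon$, because $\lambda^\epsilon_{k-1}<\lambda^\epsilon_k$ and $\Gamma_t+\epsilon I\succ0$. Hence $\Delta'=0$. So $\Pi^\epsilon$ is a quantizer $P^\epsilon$, and $P^\epsilon\in\mc V$ by~\eqref{eq:inV}.

\emph{Step 4: the limit.} By~\eqref{eq:grad}, \eqref{eq:inV} and convexity, $\Sigma_\epsilon$ minimizes $F_\epsilon(\cdot,P^\epsilon)$ over $\mathbb S_{\mc V}$. So $(\Sigma_\epsilon,P^\epsilon)$ satisfies~\eqref{eq:saddle2} for $F_\epsilon$. In particular,
\[
0=F_\epsilon(\Sigma_\epsilon,0)\le F_\epsilon(\Sind,P^\epsilon),
\]
and \eqref{eq:coercive} bounds $P^\epsilon$ uniformly in $\epsilon$. Take a convergent subsequence of $(\Sigma_\epsilon,P^\epsilon)$ as $\epsilon\downarrow0$. Since $F_\epsilon\to F$ uniformly on bounded sets of positive semidefinite arguments, the limit satisfies~\eqref{eq:saddle2}.
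\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Direct Part}

We use the CF-JD inner bound of~\cite[Theorem 2]{EZCS}, which also follows from noisy network coding~\cite{NNC}. For a memoryless channel with independent inputs, it states that $R$ lies in the capacity region if, for some test channels $p(u_k|y_k,q)$,
\begin{equation}\label{eq:inner}
R_{\mc T}\le C_{\mc S}+I(X_{\mc T};U_{\mc S^c}|X_{\mc T^c},Q)-I(Y_{\mc S};U_{\mc S}|X_{\mc L},U_{\mc S^c},Q)
\end{equation}
for all $\mc T\ne\emptyset$ and all $\mc S$. It applies to continuous alphabets by the usual discretization. Here the time-sharing variable $Q$ only selects the quantizer.

\begin{lemma}\label{lem:direct}
Let $\Sigma\succeq0$.
\begin{enumerate}
\item If $\nu$ is uncorrelated with the inputs and $\E[NN^H]\preceq\Sigma$, then $\Rcf(\Sigma)\subseteq\mc C(\nu)$.
\item For all weights and each quantizer $P$, some $(R,C)\ge0$ satisfies~\eqref{eq:CF} for this $P$ and has $\mu\cdot R-\lambda\cdot C=F(\Sigma,P)$.
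\item If $R\ge0$ and $\mu\cdot R-\lambda\cdot C\le\sup_PF(\Sigma,P)$ for all weights, then $R\in\Rcf(\Sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $X_l=K_l^{1/2}\xi_l$ with $\xi_l$ standard Gaussian, and use the test channels of $P$.

1) For a fixed quantizer, the information terms in~\eqref{eq:inner} equal
\[
h(\xi_{\mc T})+h(Z_{\mc S})-h(\xi_{\mc T}|U_{\mc S^c},\xi_{\mc T^c})-h(U_{\mc S}|\xi_{\mc L},U_{\mc S^c}).
\]
Bound both conditional entropies by the Gaussian entropy of the linear estimation error. Since $N$ is uncorrelated with the inputs, the expression is at least $f_{\mc T,\mc S}(\E[NN^H],P)$. By Lemma~\ref{lem:convex}, this is at least $f_{\mc T,\mc S}(\Sigma,P)$.

2) Under Gaussian noise, $f_{\mc T,\mc S}$ equals $h(U_{\mc S^c},\xi_{\mc T^c})$ plus a modular function and a constant. It is therefore submodular on the subsets of $\mc L\sqcup\mc K$, and $f_{\emptyset,\emptyset}=0$. Edmonds' greedy algorithm~\cite{Edmonds}, run in order of decreasing weight, gives a point $(R,-C)$ that satisfies all the constraints and has equality at each $(\mc T_t,\mc S_t)$. Its coordinates are increments of $f$, which is nondecreasing in $\mc T$ and nonincreasing in $\mc S$. Hence $R\ge0$ and $C\ge0$. Integrating the equalities over $t$ gives the claim.

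3) Let $\mc D$ be the convex set of all $(R',C')\in\mathbb R^{L+K}$ that satisfy~\eqref{eq:CF} for some random quantizer. Suppose $(R,C)\notin\overline{\mc D}$. Then some functional $\mu\cdot R'-\lambda\cdot C'$ strictly separates $(R,C)$ from $\mc D$. We have $\mu,\lambda\ge0$, since $\mc D$ is closed under decreasing $R'$ and increasing $C'$. Because $R'_{\mc L}-C'_{\mc K}\le0$ on $\mc D$, we may add a small constant to all the weights and keep strict separation. This contradicts part 2 and the hypothesis.

So there are $(R^j,C^j)\in\mc D$ converging to $(R,C)$. Fix a small $\theta>0$. Mixing with $P=0$ shows that $(1-\theta)(R^j,C^j)\in\mc D$. For large $j$ we have $(1-\theta)C^j\le C$, and $(1-2\theta)R_l\le(1-\theta)R_l^j$ whenever $R_l>0$. Users with $R_l=0$ add no constraints, since $f$ is nondecreasing in $\mc T$. Thus $(1-2\theta)R$ satisfies~\eqref{eq:CF}. Let $\theta\downarrow0$.
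\end{proof}

\subsection{Matching the Bounds}

Apply Lemma~\ref{lem:saddle} with $\mathbb S_{\mc V}=\mathbb S$. Since quantizers are chains, it gives~\eqref{eq:saddle}, together with
\begin{equation}\label{eq:GPhi}
G(\Sigma^*)=\Phi(\mu,\lambda)=\min_{\Sigma\in\mathbb S}G(\Sigma).
\end{equation}
Statement 1 of the theorem follows from Theorem~\ref{th:outer}. Every admissible noise has $\E[NN^H]\preceq\Sigma$ for some $\Sigma\in\mathbb S$, obtained by enlarging the diagonal blocks. So statement 2 follows from~\eqref{eq:saddle} and parts 1 and 2 of Lemma~\ref{lem:direct}.

Let $\mc R$ be the last set in~\eqref{eq:main}. Then
\[
\mc R\subseteq\bigcap_{\Sigma\in\mathbb S}\Rcf(\Sigma)\subseteq\Cwc\subseteq\mc R .
\]
The first inclusion is part 3 of Lemma~\ref{lem:direct}, and the second is part 1. The third is statement 1, since Gaussian noise of covariance $\Sigma^*$ is admissible.\qed

\section{Proofs of the Corollaries}\label{app:cor}

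\subsection{Proof of Corollary~\ref{cor:pool}}

A relay that observes all of $Y$ can simulate the separate relays. For the converse, take $\lambda=\beta\mathbf 1$, let $J_K$ be the message of this relay, and let the other $J_k$ be constant. Theorem~\ref{th:outer} and~\eqref{eq:GPhi} give $\mu\cdot R-\beta\bar C\le\Phi(\mu,\beta\mathbf 1)$ under the noise $\Sigma^*$.

For achievability, repeat the proof of part 3 of Lemma~\ref{lem:direct} for the image of $\mc D$ under $(R',C')\mapsto(R',C'_{\mc K})$. The separating functionals then have equal relay weights. The resulting allocation is nonnegative, because~\eqref{eq:CF} with $\mc T=\emptyset$ forces $C'_k\ge0$.\qed

\subsection{Proof of Corollary~\ref{cor:deg}}

Fix weights and a chain $\Pi$ with test channels $U_k$. Under $\Sigma^\circ$,
\begin{equation}\label{eq:seq}
F=\int_0^wI(X_{\mc T_t};U_{[1:k(t)]}|X_{\mc T_t^c})\,dt-\sum_k\lambda_kI(Y;U_k|X_{\mc L},U_{[1:k-1]}).
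\end{equation}
Let $b(k)$ be the least degraded of the relays $1,\dots,k$. We construct Gaussian test channels $U_k'$, where $U'_k$ acts on $Y_{b(k)}$ alone, such that
\begin{equation}\label{eq:match}
\Cov(Y_{b(k)}|U'_{[1:k]})=\Cov(Y_{b(k)}|U_{[1:k]}).
\end{equation}
Suppose~\eqref{eq:match} holds for $k-1$. Then $U_{[1:k-1]}$ and $U'_{[1:k-1]}$ are equivalent Gaussian observations of $Y_{b(k-1)}$. By degradedness, they are also equivalent observations of $(X_{\mc L},Y_{b(k)})$. So~\eqref{eq:match} holds for $k$ if we give $U_k'$ the precision
\[
\Cov(Y_{b(k)}|U_{[1:k]})^{-1}-\Cov(Y_{b(k)}|U_{[1:k-1]})^{-1}\succeq0 .
\]
Replacing $U$ by $U'$ leaves the integral in~\eqref{eq:seq} unchanged. It does not increase the sum, because
\[
I(Y;U'_k|X_{\mc L},U'_{[1:k-1]})=I(Y_{b(k)};U_k|X_{\mc L},U_{[1:k-1]})\le I(Y;U_k|X_{\mc L},U_{[1:k-1]}).
\]
Now assign $U_k'$ to relay $b(k)\le k$. This gives a quantizer. It can only increase each $\Pi_j$ and it preserves $\Pi_K$, so $F$ does not decrease. Hence $G(\Sigma^\circ)=\sup_PF(\Sigma^\circ,P)$.

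The supremum is attained. Indeed, \eqref{eq:seq} gives
\[
F(\Sigma^\circ,P)\le wI(X_{\mc L};Y_{\pi(1)})-\lambda_1\max_k\log|I+\Sigma_kP_k| ,
\]
and the mutual information is finite. For a maximizing $P$, Lemma~\ref{lem:grad} gives $G(\Sigma^\circ)=\min_{\mathbb S}F(\cdot,P)\le\Phi$. Theorems~\ref{th:main} and~\ref{th:outer} now yield
\[
\mc C(\Sigma^\circ)\subseteq\Cwc\subseteq\Rcf(\Sigma^\circ)\subseteq\mc C(\Sigma^\circ).
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{th:ts}}\label{app:ts}

Tildes refer to the extended model. Averaging $(O\otimes I)\tilde A(O\otimes I)^H$ over a Haar unitary $O\in U(m)$ gives $I_m\otimes\bar A$, where $\bar A$ is the time average of the diagonal blocks of $\tilde A$. These conjugations fix every quantizer of the form $I_m\otimes P$.

Apply Lemma~\ref{lem:saddle} to the extended model with $\mc V_k=\{I_m\otimes A:\ A=A^H\}$. Then $\mathbb S_{\mc V}$ consists of admissible covariances and contains $I_m\otimes\Sigma^*$. The saddle point has the form $(\tilde\Sigma^*,I_m\otimes P)$, and
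\[
\tilde G(\tilde\Sigma^*)=\tilde F(\tilde\Sigma^*,I_m\otimes P)\le\tilde F(I_m\otimes\Sigma^*,I_m\otimes P)\le mF(\Sigma^*,P)\le m\Phi(\mu,\lambda).
\]
The second inequality follows by averaging over $O$, since $\log|I+\tilde\Gamma(I_m\otimes P_{\mc A})|$ is concave and nondecreasing in $\tilde\Gamma$. Theorem~\ref{th:outer} now gives the inclusion.

Next let $\tilde K_l=I_m\otimes K_l$. The second moment of an admissible noise is at most some $\tilde\Sigma\in\mathbb S_{\mc V}$, whose time average $\bar\Sigma$ lies in $\mathbb S$. Averaging over $O$ and using convexity in the noise covariance,
\[
\tilde F(\tilde\Sigma,I_m\otimes P^*)\ge mF(\bar\Sigma,P^*)\ge m\Phi(\mu,\lambda).
\]
By Lemma~\ref{lem:direct}, $\Cwc$ is achievable.\qed

\section{Proof of Theorem~\ref{th:nonG}}\label{app:nonG}

1) Fix an integer $m\ge2$ with $\log m\ge C$. During a fraction $C/\log m$ of the time, the user sends uniform $m$-PSK of power $\rho$ and the relay forwards its hard decisions. The symbol error probability is at most $e^{-\rho\sin^2(\pi/m)}$. Fano's inequality gives the claim.

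2) Let $B$ be Bernoulli with parameter $1/(2\rho^2)$. Let $N\sim\mc{CN}(0,\frac12)$ if $B=0$, and $N\sim\mc{CN}(0,\rho^2)$ if $B=1$. Then $\E|N|^2\le1$, and the density $p_N$ is at most $2/\pi$.

By the converse of~\cite[Theorem 1]{EZCS}, a capacity above $C-\rho^{-3}$ requires a law $p(q,x)p(y|x)p(u|y,q)$ with $\E|X|^2\le\rho$ and
\begin{equation}\label{eq:need}
I(X;U|Q)\ge C-\rho^{-3},\qquad I(Y;U|X,Q)\le\rho^{-3}.
\end{equation}
We show that the second condition forces $I(X;U|Q)\to0$ as $\rho\to\infty$.

Let $p$ be the law of $(Q,X,U)$, and let $p_1$ be its law given $B=1$. Since $B$ is independent of $(Q,X)$,
\[
\frac{D(p_1\|p)}{2\rho^2}\le I(B;U|X,Q)\le I(Y;U|X,Q)\le\rho^{-3}.
\]
Let $\omega_0$ be the law of $(Q,X,U)$ when $Y$ is replaced by an independent $\mc{CN}(0,\rho^2)$ variable. Then $D(p_1\|\omega_0)\le\E|X|^2/\rho^2\le1/\rho$. Let $\omega_1$ be the law when $Y$ is replaced by an independent variable of density $r(y)=\pi^{-1}(1+|y|^2)^{-2}$. Put $\omega=(1-1/\rho)\omega_0+\omega_1/\rho$ and $\ell=dp/d\omega$.

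Under $\omega$, the variables $X$ and $U$ are independent given $Q$, so $I(X;U|Q)\le\E_p\log\ell$. By Pinsker's inequality, the total variation distance between $p$ and $\omega$ satisfies
\[
\E_p(1-1/\ell)_+\le3\rho^{-1/2}.
\]
Data processing for the divergence generated by $x^{3/2}$ gives
\[
\E_p\ell^{1/2}\le\rho^{1/2}\,\E\big[(p_N(N)/r(Y))^{1/2}\big]\le\sqrt{2\rho}\,(\rho+2).
\]
For $a>1$ and $\ell>0$, one has $\log\ell\le(1+\log a)(1-1/\ell)_++2\sqrt{\ell/a}$, as is seen by treating $\ell\le a$ and $\ell>a$ separately. Taking $a=\rho^4$ gives
\[
I(X;U|Q)\le3\rho^{-1/2}(1+4\log\rho)+2\sqrt{2\rho}\,(\rho+2)\rho^{-2}.
\]
The right side tends to zero, which contradicts~\eqref{eq:need} for large $\rho$.\qed

\end{document}
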